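\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Round Proof That Optimistic Mirror Descent Reaches\\ Nash or Strong Coarse Correlated Equilibria in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Anagnostides, Farina, Panageas and Sandholm. It states that in a bimatrix game, \emph{optimistic mirror descent} with a smooth regularizer and learning rate $O(\epsilon^2)$ either visits an $\epsilon$-approximate Nash equilibrium or drives the regret of both players down linearly, so that average play is a \emph{strong coarse correlated equilibrium}. The original proof compares the path lengths of the two players and argues separately about the faster and the slower one. We replace this with one inequality about a single round. Its potential is the usual Bregman divergence minus a small multiple of the \emph{opponent's payoff}. The proof starts from the first-order condition of a mirror step and recovers the full theorem with better constants. A few more lines show that learning rate $O(\epsilon)$ suffices.
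\end{abstract}

\section{Introduction}

Computing a \emph{Nash equilibrium (NE)} of a two-player general-sum game is PPAD-complete~\cite{CDT09}, and natural learning dynamics often cycle instead of finding one. No-regret learning offers a weaker guarantee: average play approaches the set of \emph{coarse correlated equilibria (CCE)}. Regret can also be negative. When the regret of every player is at most $-cT$ after $T$ rounds, average play is a \emph{$c$-strong CCE}, in which every fixed deviation loses at least $c$.

Anagnostides, Farina, Panageas and Sandholm~\cite{AFPS22} discovered that for \emph{optimistic mirror descent (OMD)} in bimatrix games, staying away from Nash equilibria forces this stronger outcome. The difficulty is to make the regret of \emph{each} player negative. Optimism rewards a player for its own movement, whereas being far from equilibrium only says that \emph{some} player moves. The proof in~\cite{AFPS22} closes this gap by comparing the two trajectories over the whole horizon. We show that it can be closed within each round.

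\subsection{Our Contributions}

Our main contribution is a simpler proof of the following result.\footnote{Asymptotic notation hides parameters of the game and of the regularizers. Appendix~\ref{app} gives all constants.}

\begin{theorem}[\cite{AFPS22}; Abridged; Full Version in Theorem~\ref{thm:full} and Corollary~\ref{cor:nfg}]\label{thm:main}
Let $\epsilon>0$ be sufficiently small. Let the players of a bimatrix game run OMD with smooth regularizers and learning rate $\eta=O(\epsilon^2)$ for $T=\Omega(\epsilon^{-4}\eta^{-2})$ rounds. Then at least one of the following holds:
\begin{itemize}
\item some iterate is an $\epsilon$-approximate NE;
\item average play is an $\Omega(\epsilon^4\eta)$-strong CCE.
\end{itemize}
\end{theorem}

To bound the regret of the first player against a deviation $z$, we track
\[
\Phi_t=\frac1\eta D(z,\hx_t)-\lambda\,\hx_t^\top B\hy_t,\qquad \lambda=\Theta(\epsilon^2),
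\]
where $D$ is the Bregman divergence, $(\hx_t,\hy_t)$ is the secondary iterate of OMD, and $B$ is the payoff matrix of the \emph{other} player. The first term turns the player's own movement into negative regret, as is well known. The second does the same for the opponent's movement. It therefore no longer matters who moves.

The only earlier proof we know of is the original one. It imports the RVU bound~\cite{RS13,SALS15} and splits into cases according to which player has the larger second-order path length. For the faster player, it absorbs one path length into the other. For the slower player, it converts the opponent's second-order path length into a first-order one~\cite[Lemma~3.3]{AFPS22}, converts back by Cauchy--Schwarz, and applies the RVU bound again. Our proof has no path lengths, no conversions and no case distinction, and it sums over time only in its last step.

The idea that a player with bounded payoff cannot keep moving alone comes from~\cite{AFPS22}. We also keep two of their elementary estimates, on best-response gaps and on step lengths, and reprove each in a few lines. What is new is to put the opponent's payoff, evaluated at the secondary iterates, inside the regret potential.

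The same inequality gives more. Theorem~\ref{thm:main} remains true with $\eta=O(\epsilon)$ (Theorem~\ref{thm:ext}). At the largest admissible learning rate, the second alternative becomes an $\Omega(\epsilon^5)$-strong CCE after $O(\epsilon^{-6})$ rounds, compared with $\Omega(\epsilon^6)$ after $O(\epsilon^{-8})$ rounds. This is partial progress on the last open question of~\cite{AFPS22}.

\subsection{Further Related Work}

\paragraph{Regret in Games}
OMD is due to~\cite{Chi12,RS13}, and its one-step analysis parallels that of mirror-prox~\cite{Nem04}. Following~\cite{SALS15}, individual regret in general games has been reduced to polylogarithmic~\cite{DFG21} and then to constant~\cite{LFO26,ALM26}. Dagan, Eisen, Erez and Koren~\cite{DEEK26} prove an explicit constant bound for Optimistic Hedge with two players. They too use the fact that one player's utilities change only when the other moves. These upper bounds are positive, so they do not yield a strong CCE.

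\paragraph{Dichotomies}
An earlier alternative between approximate NE and negative regret concerns the \emph{sum} of the regrets~\cite{APFS22}. Its consequences for welfare were developed in~\cite{AS23} using clairvoyant dynamics~\cite{PSS22}.

\paragraph{Potential Functions}
Adding the drift of a bounded function to a quantity in order to control its time average is a standard device, as in the drift-plus-penalty method~\cite{Nee10}. Ahunbay~\cite{Ahu24} studies Lyapunov certificates of this kind for gradient dynamics in games.

\section{Preliminaries}

This section fixes the setting, which is that of~\cite{AFPS22}, and derives every property of OMD that we use.

\paragraph{Notation and Conventions}
We write $\|\cdot\|$ for a norm and $\|\cdot\|_*$ for its dual. A nonempty compact convex set $\cX$ has diameter $\Omega_\cX$, and $\|\cX\|:=\max_{x\in\cX}\|x\|$. For a matrix, $\|A\|:=\max_{\|y\|\le1}\|Ay\|_*$, so that $\|A^\top\|=\|A\|$.

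\subsection{Bimatrix Games, Regret and Equilibria}

Players $\cX$ and $\cY$ choose points $x$ and $y$ in nonempty compact convex sets $\cX\subseteq\mathbb R^n$ and $\cY\subseteq\mathbb R^m$. They receive $x^\top Ay$ and $x^\top By$, where $A,B\neq0$. Payoffs are normalized so that $\|Ay\|_*\le1$ on $\cY$ and $\|B^\top x\|_*\le1$ on $\cX$. A pair $(x,y)$ is a \emph{$\gamma$-approximate NE} if neither player can gain more than $\gamma$ by deviating alone.

Given the pairs $(x_t,y_t)$ played in rounds $t=1,\dots,T$, the \emph{regret} of player $\cX$ is
\[
\Reg_\cX^T:=\max_{z\in\cX}\sum_{t=1}^T\ip{z-x_t}{Ay_t},
\]
and $\Reg_\cY^T$ is defined symmetrically. \emph{Average play} is the uniform mixture of these pairs; in a normal-form game it is $\frac1T\sum_t x_t\otimes y_t$. It is a \emph{$c$-strong CCE} if every fixed unilateral deviation lowers the deviator's expected payoff by at least $c$. By linearity, this says exactly that $\max\{\Reg_\cX^T,\Reg_\cY^T\}\le-cT$.

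\subsection{Optimistic Regret Minimization}

We describe player $\cX$; everything applies symmetrically to $\cY$. The regularizer $\cR=\cR_\cX$ is continuously differentiable and $1$-strongly convex on $\cX$. It is also \emph{$G$-smooth}: $\|\nabla\cR(x)-\nabla\cR(w)\|_*\le G\|x-w\|$. Its Bregman divergence is
\[
D(x,w):=\cR(x)-\cR(w)-\ip{x-w}{\nabla\cR(w)}\ \ge\ \tfrac12\|x-w\|^2 .
\]

\paragraph{Mirror Steps}
Let $P_w(u):=\argmax_{x\in\cX}\{\eta\ip xu-D(x,w)\}$, and note that $P_w(0)=w$. For $w^+=P_w(u)$ and any $z\in\cX$, first-order optimality gives
\begin{equation}\label{eq:opt}
\eta\ip{z-w^+}{u}\le\ip{z-w^+}{\nabla\cR(w^+)-\nabla\cR(w)}=D(z,w)-D(z,w^+)-D(w^+,w).
\end{equation}
The equality is the three-point identity~\cite{CT93}, which follows by expanding $D$. Apply the inequality to each of $P_w(u)$ and $P_w(v)$, with the other as $z$, and add. By strong convexity,
\begin{equation}\label{eq:firm}
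\|P_w(u)-P_w(v)\|^2\le\eta\ip{P_w(u)-P_w(v)}{u-v},
\quad\text{so}\quad
\|P_w(u)-P_w(v)\|\le\eta\|u-v\|_* .
\end{equation}

\paragraph{Optimistic Mirror Descent}
OMD starts at $x_0=\hx_0=\argmin_\cX\cR$, and we put $\Omega_{\cR}:=\max_{z\in\cX}D(z,\hx_0)$. Given a prediction $m_t$, it computes
\[
x_t=P_{\hx_{t-1}}(m_t),\qquad \hx_t=P_{\hx_{t-1}}(Ay_t).
\]
Unless we say otherwise, $m_t=Ay_{t-1}$. Let $e_t:=\|Ay_t-m_t\|_*$ be the \emph{prediction error} of $\cX$, and let $e_t'$ be that of $\cY$.

We need two estimates, which are versions of~\cite[Proposition~3.2 and Lemma~3.5]{AFPS22}. The first holds for any predictions. Split $z-x_t$ as $(z-\hx_t)+(\hx_t-x_t)$. Bounding the first part by~\eqref{eq:opt} and smoothness, and the second by~\eqref{eq:firm} and $\|Ay_t\|_*\le1$, we get
\begin{equation}\label{eq:gap}
\max_{z\in\cX}\ip{z-x_t}{Ay_t}\le G\,\Omega_\cX\frac{\|\hx_t-\hx_{t-1}\|}{\eta}+\eta e_t .
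\end{equation}
The second concerns the default predictions. The points $y_{t-1}$ and $y_t$ are joined by three mirror steps, through $\hy_{t-2}$ and $\hy_{t-1}$, or by one step if $t=1$. By~\eqref{eq:firm} with $v=0$, each step has length at most $\eta\max_{x\in\cX}\|B^\top x\|_*$. Hence
\begin{equation}\label{eq:err}
e_t\le\|A\|\,\|y_t-y_{t-1}\|\le3\eta\|A\|\min\{1,\|B\|\|\cX\|\}.
\end{equation}

\section{Main Result}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. By symmetry it is enough to bound the regret of $\cX$. We measure the speeds of the two players in round $t$ by
\[
p_t:=\frac{\|x_t-\hx_{t-1}\|+\|\hx_t-x_t\|}{\eta},\qquad q_t:=\frac{\|\hy_t-\hy_{t-1}\|}{\eta}.
\]
The key lemma says that both speeds lower the regret of $\cX$.

\begin{lemma}[One-Round Inequality]\label{lem:round}
Let $z\in\cX$, $0<\lambda\le\frac18$ and $K\ge\|B\|\|\cY\|$, and put $\Phi_t:=\frac1\eta D(z,\hx_t)-\lambda\,\hx_t^\top B\hy_t$. For any learning rate, any predictions and any $t\ge1$,
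\begin{equation}\label{eq:round}
\ip{z-x_t}{Ay_t}+\Phi_t-\Phi_{t-1}\le2\eta(e_t+\lambda K)^2-\eta\lambda(p_t^2+q_t^2).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the standard one-step estimate for OMD~\cite{RS13}. Two applications of~\eqref{eq:opt} and the definition of the dual norm give
\begin{align*}
\eta\ip{z-\hx_t}{Ay_t}&\le D(z,\hx_{t-1})-D(z,\hx_t)-D(\hx_t,\hx_{t-1}),\\
\eta\ip{\hx_t-x_t}{m_t}&\le D(\hx_t,\hx_{t-1})-D(\hx_t,x_t)-D(x_t,\hx_{t-1}),\\
\eta\ip{\hx_t-x_t}{Ay_t-m_t}&\le\eta^2p_te_t .
\end{align*}
Add these and divide by $\eta$. Since $D(\hx_t,x_t)+D(x_t,\hx_{t-1})\ge\eta^2p_t^2/4$,
\begin{equation}\label{eq:own}
\ip{z-x_t}{Ay_t}+\frac{D(z,\hx_t)-D(z,\hx_{t-1})}{\eta}\le\eta\Big(e_tp_t-\frac{p_t^2}{4}\Big).
\end{equation}
Next, the opponent's payoff rises with its own step and can fall only through the steps of $\cX$:
\begin{align}
\hx_t^\top B\hy_t-\hx_{t-1}^\top B\hy_{t-1}
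&=x_t^\top B(\hy_t-\hy_{t-1})+(\hx_t-x_t)^\top B\hy_t+(x_t-\hx_{t-1})^\top B\hy_{t-1}\notag\\
&\ge\eta\,(q_t^2-Kp_t).\label{eq:opp}
\end{align}
Here the first term is bounded by~\eqref{eq:firm} for player $\cY$, with $u=B^\top x_t$ and $v=0$. The other two use $\|By\|_*\le K$ on $\cY$.

Subtracting $\lambda$ times~\eqref{eq:opp} from~\eqref{eq:own} bounds the left side of~\eqref{eq:round} by
\[
\eta\Big((e_t+\lambda K)p_t-\frac{p_t^2}{4}-\lambda q_t^2\Big).
\]
To finish, use $(e_t+\lambda K)p_t\le2(e_t+\lambda K)^2+p_t^2/8$ and $\lambda\le\frac18$.
\end{proof}

When predictions are accurate, the positive term in~\eqref{eq:round} is quadratic in $\lambda$ and the negative term is linear. Away from equilibrium, a small $\lambda$ therefore makes the right side negative. From now on, let
\[
\gamma:=2\epsilon G\max\{\Omega_\cX,\Omega_\cY\}+\epsilon\eta .
\]

\begin{theorem}[Linear Decay of Regret]\label{thm:decay}
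Let $\epsilon>0$, $K:=\max\{\|B\|\|\cY\|,2\epsilon\}$ and $\lambda:=\epsilon^2/(4K^2)$. Let both players run OMD with any learning rate $\eta>0$ and with predictions such that $e_t\le\epsilon^2/(4K)$ and $e'_t\le\epsilon$ for all $t\le T$. If none of $(x_1,y_1),\dots,(x_T,y_T)$ is a $\gamma$-approximate NE, then
\[
\Reg_\cX^T\le\frac{\Omega_{\cR_\cX}}{\eta}+2\lambda\|\cY\|-2\lambda\epsilon^2\eta T .
\]
\end{theorem}

\begin{proof}
We have $\lambda\le\frac1{16}$ and $e_t\le\lambda K\le\epsilon$. If $p_t$ and $q_t$ were both at most $2\epsilon$, then~\eqref{eq:gap} for the two players would make $(x_t,y_t)$ a $\gamma$-approximate NE. So $p_t^2+q_t^2>4\epsilon^2$, and the right side of~\eqref{eq:round} is at most
\[
8\eta\lambda^2K^2-4\eta\lambda\epsilon^2=-2\lambda\epsilon^2\eta .
\]
Now sum over $t$. Since $D\ge0$ and $|x^\top By|\le\|\cY\|$, we have $\Phi_0-\Phi_T\le\Omega_{\cR_\cX}/\eta+2\lambda\|\cY\|$ for every $z$.
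\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:err}, both prediction errors are $O(\eta)$. So Theorem~\ref{thm:decay} applies to each player once $\eta$ is at most a small constant times $\epsilon^2$. Unless some iterate is a $\gamma$-approximate NE, both regrets are at most $O(1/\eta)-\Omega(\epsilon^4\eta T)$. This is $-\Omega(\epsilon^4\eta T)$ once $T$ exceeds a large constant times $\epsilon^{-4}\eta^{-2}$. Since $\gamma=O(\epsilon)$, rescaling $\epsilon$ gives the statement.
\end{proof}

\begin{remark}[Other Predictions]
The bound on $\eta$ is used in the regret estimate only to make the predictions accurate. With exact predictions, as in clairvoyant dynamics~\cite{PSS22}, Theorem~\ref{thm:decay} applies at every learning rate.
\end{remark}

\begin{remark}[More Players]
The number of players enters through~\eqref{eq:opp}, where every loss of the opponent is charged to the movement of $\cX$. A third player could cause losses that~\eqref{eq:own} does not pay for. The theorem is indeed false for three players~\cite[Remark~3.7]{AFPS22}.
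\end{remark}

\section{Discussion and Open Problems}

The alternative between Nash equilibria and strong CCE already holds round by round: either the current pair is an approximate NE, or regret plus potential falls by a fixed amount. We close with two questions.
\begin{itemize}
\item Can the learning rate be independent of $\epsilon$ under the default predictions, as asked in~\cite{AFPS22}? Our argument stops at $O(\epsilon)$, because the opponent's speed enters~\eqref{eq:round} as a gain of order $\eta\epsilon^2q_t^2$ and, through $e_t$, as a cost of order $\eta^3q_t^2$.
\item Is the rate $\epsilon^4\eta$ optimal? The fourth power comes from balancing $\lambda^2$ against $\lambda\epsilon^2$, and we do not know a matching example.
\end{itemize}

\begin{thebibliography}{DEEK26}\small

\bibitem[AFPS22]{AFPS22} I.~Anagnostides, G.~Farina, I.~Panageas and T.~Sandholm. Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. \emph{NeurIPS}, 2022. arXiv:2203.12074.

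\bibitem[Ahu24]{Ahu24} M.~\c{S}.~Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

\bibitem[ALM26]{ALM26} O.~Abbadi, R.~Laraki and P.~Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

\bibitem[APFS22]{APFS22} I.~Anagnostides, I.~Panageas, G.~Farina and T.~Sandholm. On last-iterate convergence beyond zero-sum games. \emph{ICML}, 2022. arXiv:2203.12056.

\bibitem[AS23]{AS23} I.~Anagnostides and T.~Sandholm. On the interplay between social welfare and tractability of equilibria. arXiv:2310.16976, 2023.

\bibitem[CDT09]{CDT09} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56(3), 2009.

\bibitem[Chi+12]{Chi12} C.-K.~Chiang, T.~Yang, C.-J.~Lee, M.~Mahdavi, C.-J.~Lu, R.~Jin and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.

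\bibitem[CT93]{CT93} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization} 3(3), 1993.

\bibitem[DEEK26]{DEEK26} Y.~Dagan, N.~Eisen, L.~Erez and T.~Koren. Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

\bibitem[DFG21]{DFG21} C.~Daskalakis, M.~Fishelson and N.~Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021.

\bibitem[LFO26]{LFO26} M.~Liu, G.~Farina and A.~Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

\bibitem[Nee10]{Nee10} M.~J.~Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem[Nem04]{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization} 15(1), 2004.

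\bibitem[PSS22]{PSS22} G.~Piliouras, R.~Sim and S.~Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. \emph{NeurIPS}, 2022. arXiv:2111.14737.

\bibitem[RS13]{RS13} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NIPS}, 2013.

\bibitem[SALS15]{SALS15} V.~Syrgkanis, A.~Agarwal, H.~Luo and R.~E.~Schapire. Fast convergence of regularized learning in games. \emph{NIPS}, 2015. arXiv:1507.00407.

\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

We first check that Theorem~\ref{thm:decay} implies the explicit result~\cite[Theorem~A.1]{AFPS22}. The statement below is slightly stronger. The original also assumes $\eta\le1/(4\max\{\|A\|,\|B\|\})$, and its conclusion has $32$ and $2048$ in place of $16$ and $4$. Throughout, $N:=\max\{\|\cX\|,\|\cY\|\}$.

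\begin{theorem}[Full Version]\label{thm:full}
Let $\epsilon>0$, and let both players run OMD with $G$-smooth regularizers, where $0<\eta\le\epsilon^2/(96\|A\|\|B\|N)$ and
\[
T\ge\max\left\{\frac{16N}{\epsilon^2\eta},\ \frac{32\max\{\Omega_{\cR_\cX},\Omega_{\cR_\cY}\}}{\epsilon^2\eta^2},\ \frac{2048\max\{\Omega_{\cR_\cY}\|\cX\|^2\|A\|^2,\ \Omega_{\cR_\cX}\|\cY\|^2\|B\|^2\}}{\epsilon^4\eta^2}\right\}.
\]
If none of the first $T$ iterates is a $\gamma$-approximate NE, then
\[
\max\{\Reg_\cX^T,\Reg_\cY^T\}\le-\min\left\{\frac{\epsilon^2\eta}{16},\ \frac{\epsilon^4\eta}{4\max\{\|\cX\|^2\|A\|^2,\|\cY\|^2\|B\|^2\}}\right\}T .
\]
\end{theorem}

\begin{proof}
In round $1$, some player can gain more than $\gamma$ by deviating. Its strategy set is then not a single point, so strong convexity forces $G\ge1$. The gain is at most the diameter of that set, so $\epsilon<\frac12$.

Take $K$ and $\lambda$ as in Theorem~\ref{thm:decay}. By~\eqref{eq:err} and the bound on $\eta$, each of $e_t$, $e_t'$ and $e_t\|B\|\|\cY\|$ is at most $3\eta\|A\|\|B\|N\le\epsilon^2/32$. Hence $e_tK\le\epsilon^2/4$ and $e'_t\le\epsilon$, and Theorem~\ref{thm:decay} applies with
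\[
\lambda=\min\left\{\frac1{16},\ \frac{\epsilon^2}{4\|\cY\|^2\|B\|^2}\right\}.
\]
The first lower bound on $T$ gives $2\lambda\|\cY\|\le\frac18\lambda\epsilon^2\eta T$. The other two give $\Omega_{\cR_\cX}/\eta\le\frac12\lambda\epsilon^2\eta T$. Therefore $\Reg_\cX^T\le-\lambda\epsilon^2\eta T$. Exchanging the players gives the bound for $\cY$.
\end{proof}

On probability simplices with the Euclidean norm and $\cR=\frac12\|\cdot\|_2^2$, we have $\|\cX\|=\|\cY\|=G=1$. Both diameters are at most $\sqrt2$, and $\Omega_{\cR_\cX},\Omega_{\cR_\cY}\le1$. Substituting these values recovers~\cite[Corollary~A.2]{AFPS22}.

\begin{corollary}[Normal-Form Games]\label{cor:nfg}
Let $\epsilon>0$ and $L:=\max\{\|A\|,\|B\|\}$. Let both players of a normal-form game run OMD with the Euclidean regularizer, where
\[
0<\eta\le\frac{\epsilon^2}{96\|A\|\|B\|},\qquad T\ge\max\left\{\frac{16}{\epsilon^2\eta},\ \frac{32}{\epsilon^2\eta^2},\ \frac{2048L^2}{\epsilon^4\eta^2}\right\}.
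\]
Then one of the first $T$ iterates is an $\epsilon(3+\eta)$-approximate NE, or average play is a $c$-strong CCE with $c=\min\{\epsilon^2\eta/16,\ \epsilon^4\eta/(4L^2)\}$.
\end{corollary}

Last, we prove the extension announced in the introduction, which is not needed for Theorem~\ref{thm:main}. It allows a larger learning rate and asks only that a $\delta$ fraction of the rounds be far from equilibrium.

\begin{theorem}[Larger Learning Rates]\label{thm:ext}
Let $\epsilon,\delta\in(0,1]$, $L:=\max\{\|A\|,\|B\|\}$ and $K:=\max\{LN,2\}$. Let both players run OMD with $G$-smooth regularizers, where
\[
0<\eta\le\frac{\epsilon\sqrt\delta}{9KL},\qquad T\ge\frac{16K^2\big(\max\{\Omega_{\cR_\cX},\Omega_{\cR_\cY}\}+\eta N\big)}{\delta^2\epsilon^4\eta^2}.
\]
Then more than $(1-\delta)T$ of the first $T$ iterates are $\gamma$-approximate NE, or average play is a $c$-strong CCE with $c=\delta^2\epsilon^4\eta/(16K^2)$.
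\end{theorem}

\begin{proof}
Put $\lambda:=\delta\epsilon^2/(8K^2)\le\frac1{32}$, so that $\eta L\le\sqrt\lambda/3$. By~\eqref{eq:err}, both prediction errors are at most $3\eta L\le\epsilon$. By~\eqref{eq:firm}, $\|y_s-\hy_s\|\le3\eta^2L$ for all $s\ge0$. Thus $\|y_t-y_{t-1}\|\le\eta q_t+6\eta^2L$, and since $K\ge2$,
\[
e_t\le\eta Lq_t+6\eta^2L^2\le\tfrac13\sqrt\lambda\,q_t+\tfrac13\lambda K .
\]
It follows that
\[
2(e_t+\lambda K)^2\le\tfrac49\lambda q_t^2+\tfrac{64}9\lambda^2K^2\le\tfrac12\lambda q_t^2+\lambda\delta\epsilon^2 .
\]
The right side of~\eqref{eq:round} is therefore at most $\eta\lambda\big(\delta\epsilon^2-\frac12(p_t^2+q_t^2)\big)$.

Suppose that at least $\delta T$ iterates are not $\gamma$-approximate NE. In each of those rounds, $p_t^2+q_t^2>4\epsilon^2$ by~\eqref{eq:gap}. Summing as in Theorem~\ref{thm:decay},
\[
\Reg_\cX^T\le\frac{\Omega_{\cR_\cX}}{\eta}+2\lambda\|\cY\|-\lambda\delta\epsilon^2\eta T\le cT-2cT=-cT .
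\]
The same bound holds for $\cY$.
\end{proof}

Taking $\delta=1$ gives Theorem~\ref{thm:main} with $\eta=O(\epsilon)$. General $\delta$ gives~\cite[Corollary~A.3]{AFPS22}, with its condition $\eta=O(\epsilon^2\delta)$ relaxed to $\eta=O(\epsilon\sqrt\delta)$.

\end{document}
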